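\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Consistency Thresholds for Nearest Neighbor Functional Regression with $\psi$-$m$-Approximable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many neighbors the $k$-nearest neighbor estimate needs in order to be consistent when the pairs $(X_i,Y_i)$ form a $\psi$-$m$-approximable sequence. The predictors lie in a metric space and the responses in a Hilbert space. The condition on $k$ is necessary and sufficient, and it depends on the Orlicz function $\psi$ and on the small ball probabilities. Under $L^p$-$m$-approximability with Gaussian curves as predictors, consistency at a prescribed curve is guaranteed exactly when $k$ is at least of order $n^{1/(p+1)}$. At a random point, $k\to\infty$ suffices for predictors with a density in two or more dimensions, while the threshold is $(\log n)^{1/p}$ in dimension one and $n^{1-D}$ in fractal dimension $D<1$. No sequence $k=o(n)$ works for all predictor distributions on $[0,1]$, however fast the dependence decays.
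\end{abstract}

\section{Introduction}
For independent observations in a Euclidean space, the $k$-nearest neighbor ($k$-NN) estimate is consistent as soon as $k\to\infty$ and $k/n\to0$ \cite{stone}. For functional predictors the theory involves small ball probabilities \cite{fv} and the differentiation of measures \cite{cg,gpww}. Curves are often recorded in time, and a standard description of their dependence is the $L^p$-$m$-approximability of H\"ormann and Kokoszka \cite{hk}. Lian \cite{lian} extended this notion to Orlicz norms and used it to obtain rates for $k$-NN and kernel estimates with functional responses.

The main theorem of \cite{lian} is conditional on all the predictors, so it is under the conditional law that the noise must be centered and approximable. This excludes forecasting, where $Y_i=X_{i+1}$. For a time series it is more natural to assume that the sequence of pairs is approximable. We ask: \emph{under this assumption, which sequences $k$ make the estimate consistent?}

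Earlier work on dependent data does not decide the question. Kulkarni and Posner \cite{kp} allow arbitrary predictors but take the responses to be conditionally independent. Bouka \cite{bouka} takes the noise field independent of the predictor field and assumes a covariance bound for indicators of balls. Gao, Hou and Lin \cite{ghl} obtain the order of the nearest neighbor radius under geometric strong mixing, and note that their method does not extend to dependence conditions that control only regular functions. On the negative side, no estimate is consistent for all ergodic sequences \cite{nobel}, and an adaptive adversary can defeat $k$-NN by arranging noise into spurious patterns \cite{bsd}. The closest result is Proposition 2 of \cite{lian}, which bounds the radius for approximable predictors. With $k=n^\gamma$ and $L^p$ coefficients that are just summable, it requires $\gamma\ge2/p$. We know of no earlier necessary condition under approximability.

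We give a criterion for general Orlicz functions and decay rates (Theorem \ref{thm:main}) and derive the exact thresholds from it. For instance, with $L^4$-$m$-approximable data and Gaussian curves, the threshold at a prescribed curve is $n^{1/5}$. For bounded responses any larger exponent gives almost sure convergence, where the radius bound above needs the exponent $1/2$. Below the threshold the estimate can fail even though the responses are independent coin tosses.

Some ingredients are familiar. Indicators are usually approximated by balancing the coupling error against the mass of a boundary layer \cite{dp,bhs,pr}. The use of Lebesgue points follows \cite{devroye}, and averaging a transition with its time reversal is standard for Markov chains \cite{fill}. Two further ideas produce the exact thresholds. In the positive part we discard, once for all lags, the observations that couple badly, and then use a one-sided second moment bound. In the negative part we build clusters whose members are collected over many time scales, while the law of the predictor stays exactly as prescribed. The letters $c$ and $C$ stand for positive constants that may change from line to line.

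\section{Consistency of nearest neighbor estimates}
\subsection{On approximable pairs and small ball probabilities}
Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\psi(0)=0$, and let $\|Z\|_\psi=\inf\{s>0:E\psi(\|Z\|/s)\le1\}$. We use the elementary facts
\begin{equation}\label{eq:orlicz}
P(\|Z\|>t)\le\frac1{\psi(t/\|Z\|_\psi)},\qquad \|1_A\|_\psi=\frac1{\psi^{-1}(1/P(A))},\qquad \psi^{-1}(uv)\le u\psi^{-1}(v)\ \ (u\ge1).
\end{equation}
Let $(\mathcal F,d)$ be a complete separable metric space and $\mathcal H$ a separable Hilbert space. All sequences below are $\mathcal F\times\mathcal H$-valued and of the form $(X_i,Y_i)=f(\alpha_i,\alpha_{i-1},\ldots)$ with i.i.d.\ innovations $\alpha_i$. The law $\mu$ of $X_i$ is called the \emph{design}.

\begin{defi}
Let $(X_i^{(m)},Y_i^{(m)})$ be obtained by replacing $\alpha_{i-m},\alpha_{i-m-1},\ldots$ with independent copies, and put
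\[\beta_m=\|d(X_0,X_0^{(m)})\|_\psi+\|Y_0-Y_0^{(m)}\|_\psi.\]
The sequence is $\psi$-$m$-approximable if $\sum_m\beta_m<\infty$.
\end{defi}
This is the definition of \cite{lian} applied to pairs, except that we do not need the marginals to have finite Orlicz norm. If $W$ is a function of $\alpha_0,\ldots,\alpha_{-m+1}$ and of independent auxiliary variables, then $(X_0,W)$ and $(X_0^{(m)},W)$ have the same law. Hence
\begin{equation}\label{eq:couple}
\|d(X_0,X_0^{(m)})\|_\psi\le2\|d(X_0,W)\|_\psi,
\end{equation}
and similarly for $Y_0$. In particular $\beta_{m'}\le2\beta_m$ for $m'\ge m$, so approximability implies $\sum_j2^j\beta_{2^j}<\infty$.

Suppose $E\|Y_0\|<\infty$ and let $r(x)=E(Y_0|X_0=x)$. The estimate $\hat r(x)$ is the average of the responses at the $k$ points among $X_1,\ldots,X_n$ closest to $x$, with ties broken in any way. \emph{Throughout, $k=k_n\to\infty$ and $k/n\to0$.} We treat two problems together, distinguished by a number $w=w_n$.
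\begin{enumerate}
\item[(P)] \emph{Prescribed point}, $w=n/k$. A point $x$ is fixed, and consistency means $\hat r(x)\to r(x)$ in probability. We only consider sequences for which $r$ is continuous at $x$ and $E(\|Y_0\|^2|X_0=\cdot)$ is bounded near $x$.
\item[(R)] \emph{Random point}, $w=1$. Consistency means $\hat r(X)-r(X)\to0$ in probability, where $X\sim\mu$ is independent of the data. No further condition is placed on the responses.
\end{enumerate}
Write $B(x,h)$ for the closed ball and $\varphi(h)=\varphi_x(h)=\mu(B(x,h))$. Assumptions on $\varphi_x$ refer to the given $x$ in (P) and to $\mu$-almost every $x$ in (R). The number $D>0$ is fixed.

\medskip
\textit{Assumption 1: $\varphi$ is continuous and $\varphi(0)=0<\varphi(h)$ for $h>0$. In (R) we also assume that, for each $F\in L^1(\mu)$, $\varphi_x(h)^{-1}\int_{B(x,h)}F\,d\mu\to F(x)$ as $h\to0$ for $\mu$-almost every $x$.}

\textit{Assumption 2: $\varphi(h+t)/\varphi(h)\to1$ whenever $h\to0$, $t\ge0$ and $t^D/\varphi(h)\to0$.}

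\textit{Assumption 3: $\liminf_{h\to0}\varphi(h)/h^D>0$.}
\medskip

The differentiation property in Assumption 1 holds for every measure on a Euclidean space. Without it $k$-NN can fail for independent data \cite{cg,gpww}. It is not needed in (P). Assumption 2 expresses that the dimension is at least $D$, and Assumption 3 that it is at most $D$.

\textit{Example 1. Densities.} If $\varphi(h)\sim ch^D$, then Assumptions 2 and 3 hold. Thus every absolutely continuous design on $\mathbb R^D$ satisfies all three assumptions in (R), and in (P) at points where the density is continuous and positive.

\textit{Example 2. The Cantor distribution.} With $D=\log2/\log3$ we have $\varphi(h+t)-\varphi(h)\le Ct^D$, and $\varphi(h)\ge ch^D$ for $h\le1$ at each point of the support. Again all three assumptions hold.

\textit{Example 3. Gaussian curves.} Let $\mu$ be Gaussian on a Hilbert space, with covariance of rank at least three, and let $x$ be in its support. Then Assumptions 1 and 2 hold in (P) with $D=3/2$. Indeed, $\|X_0-x\|^2=|U|^2+R$, where $U$ is a nondegenerate Gaussian vector in $\mathbb R^3$ and $R\ge0$ is independent of $U$. The distribution function $F$ of $|U|^2$ satisfies $F'(s)\le Cs^{1/2}\le CF(s)^{1/3}$ on $[0,1]$. Since $\varphi(h)=EF(h^2-R)$, Jensen's inequality gives $\varphi'\le C\varphi^{1/3}$ on $[0,1]$. So $\varphi^{2/3}$ is Lipschitz there, which implies Assumption 2.

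\subsection{A criterion for consistency}
By a \emph{coin-tossing sequence} we mean one in which the $Y_i$ are i.i.d.\ and uniform on $\{0,1\}$ (regarded as a subset of a line in $\mathcal H$), and each $Y_i$ is independent of $X_i$. Its regression function is $r\equiv1/2$. Put $g(t)=\min(1,t^D)$. For a positive sequence $b=(b_j)_{j\ge0}$ define
\[
\Lambda_n(b)=\sum_{0\le j\le\log_2n}\ \inf_{t>0}\left\{\frac{2^jg(t)}k+\frac w{\psi(t/b_j)}\right\}.
\]

\begin{thm}\label{thm:main}
The following holds in both (P) and (R).
\begin{enumerate}
\item[(i)] Under Assumptions 1 and 2, if $\Lambda_n(b)\to0$, then $\hat r$ is consistent for every sequence with design $\mu$ and $\beta_{2^j}=O(b_j)$.
\item[(ii)] Under Assumptions 1 and 3, if $\sum_jb_j<\infty$ and $\Lambda_n(b)\not\to0$, then $\hat r$ is inconsistent for some coin-tossing sequence with design $\mu$ and $\beta_m\le C\sum_{j:\,C2^j\ge m}b_j$ for all $m$.
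\end{enumerate}
\end{thm}

\begin{rmk}
The two parts match when $\sum_{i\ge j-1}b_i=O(b_j)$, which covers every polynomial rate $\beta_m=O(m^{-a})$, $a>0$. In $\Lambda_n$, the first term measures the excess returns to a ball at lags of order $2^j$ allowed by a coupling error $t$. The second bounds the proportion of neighbors with a larger error.
\end{rmk}

\begin{rmk}
The sequence in (ii) is a single stationary process and does not change with $n$. In (P), the proofs also give both parts for the Nadaraya-Watson estimate with the uniform kernel and a bandwidth $H$ such that $n\varphi(H)=k$.
\end{rmk}

Part (ii) and all our other negative results come from the following proposition.

\begin{prop}\label{prop:build}
Let Assumption 1 hold. Let $Q=\{x\}$ in (P), and let $Q$ be a Borel set with $\mu(Q)>0$ in (R). Let $b_j\ge0$ be summable. Suppose that for infinitely many $n$ there is a probability vector $(\pi_j)$, indexed by the $j\ge0$ with $2^j\le n/4$, such that
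\begin{equation}\label{eq:star}
\varphi_y\bigl(b_j\psi^{-1}(w/\pi_j)\bigr)\ge64k\pi_j2^{-j}\qquad\text{whenever $y\in Q$ and $\pi_j>0$.}
\end{equation}
Then $\hat r$ is inconsistent for some coin-tossing sequence with design $\mu$ and $\beta_m\le8\sum_{j:\,2^{j+1}>m}b_j$ for all $m$.
\end{prop}

\subsection{On the number of neighbors in special cases}
\textbf{Summable case.} Define
\[
\kappa_n=\begin{cases}\psi^{-1}(w),&D>1,\\ \psi^{-1}\bigl(w\log(n/k)\bigr),&D=1,\\ n^{1-D}\,\psi^{-1}(w)^D,&D<1.\end{cases}
\]

\begin{cor}\label{cor:sum}
Let Assumptions 1 and 2 hold, and also Assumption 3 if $D\le1$. Then $\hat r$ is consistent for every $\psi$-$m$-approximable sequence with design $\mu$ if and only if $\liminf_nk/\kappa_n>0$.
\end{cor}
\textit{Proof.} Suppose $\liminf k/\kappa_n>0$. Take $b_j=\beta_{2^j}+4^{-j}$ and fix $\delta\in(0,1)$. Let $a=\lceil\log_2(\delta k)\rceil$, $a'=\lfloor\log_2n\rfloor$ and $\eta_n=\sum_{j\ge a}2^jb_j$, so that $\eta_n\to0$. The terms of $\Lambda_n$ with $j<a$ add up to at most $2\delta$, as one sees by letting $t\to\infty$. For $a\le j\le a'$ use $t_j=b_j\psi^{-1}(w/\pi_j)$, where
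\[\pi_j=\frac\delta{(j-a+1)^2},\qquad\frac\delta{a'-a+1},\qquad\frac\delta{(a'-j+1)^2}\]
for $D>1$, $D=1$, $D<1$ respectively. Then $\sum_jw/\psi(t_j/b_j)=\sum_j\pi_j\le2\delta$. By (\ref{eq:orlicz}), $\sum_j2^jt_j^D$ is at most $C_\delta\eta_n^Dk^{1-D}\kappa_n^D$ if $D>1$, and at most $C_\delta\eta_n^D\kappa_n$ if $D\le1$. Both bounds are $o(k)$. Thus $\limsup\Lambda_n\le4\delta$ for every $\delta$, and Theorem \ref{thm:main}(i) applies.

Now suppose $k/\kappa_n\to0$ along a subsequence. We choose weights $\pi_j$ and radii $s_j$ with $\varphi_y(s_j)\ge64k\pi_j2^{-j}$ on $Q$. When $D\le1$, Assumption 3 provides a set $Q$ on which $\varphi_y\ge cg$.
\begin{itemize}
\item If $D>1$ we must be in (P). Put all the weight on the $j$ with $2^j\in[Kk,2Kk)$, where $K=64/\varphi_x(1)$, and take $s_j=1$.
\item If $D=1$, spread the weight evenly over the $j$ with $\sqrt{nk}\le2^j\le n/4$, whose number is of order $\log(n/k)$, and take $s_j=Ck\pi_j2^{-j}$.
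\item If $D<1$, put all the weight on the $j$ with $2^j\in(n/8,n/4]$, and take $s_j=C(k/n)^{1/D}$.
\end{itemize}
Let $e_{nj}=s_j/\psi^{-1}(w/\pi_j)$ if $\pi_j>0$, and $e_{nj}=0$ otherwise. Then $\sum_j2^je_{nj}$ is $O(k/\kappa_n)$ in the first two cases and $O((k/\kappa_n)^{1/D})$ in the third. Thin the subsequence so that these quantities are summable, and let $b_j$ be the sum of $e_{nj}$ along it. Then (\ref{eq:star}) holds, and Proposition \ref{prop:build} gives a sequence with $\sum_m\beta_m\le16\sum_j2^jb_j<\infty$ for which $\hat r$ is inconsistent. $\Box$

\medskip
Solving for $k$ gives the following least orders of growth, for $p\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ccc}
&&$D>1$&$D=1$&$D<1$\\ \hline
$\psi(t)=t^p$&(P)&$n^{1/(p+1)}$&$(n\log n)^{1/(p+1)}$&$n^{1-pD/(p+D)}$\\
&(R)&any $k\to\infty$&$(\log n)^{1/p}$&$n^{1-D}$\\ \hline
$\psi(t)=e^{t^p}-1$&(P)&$(\log n)^{1/p}$&$(\log n)^{1/p}$&$n^{1-D}(\log n)^{D/p}$\\
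&(R)&any $k\to\infty$&$(\log\log n)^{1/p}$&$n^{1-D}$
\end{tabular}
\end{center}
Gaussian curves belong to the first column in (P). In (R), Stone's conditions remain sufficient for every density in the plane and for no density on the line. In (P) with $L^4$-$m$-approximability, the usual choice $k\asymp n^{2/(2+D)}$ for Lipschitz regression on $\mathbb R^D$ fails to guarantee consistency exactly when $D\ge9$.

The exponents in the first row are also the critical ones for almost sure convergence.

\begin{prop}\label{prop:as}
In (P), let Assumptions 1 and 2 hold, and let the sequence be $L^p$-$m$-approximable with bounded responses. Put $D'=\min(D,1)$ and $\gamma_*=1-pD'/(p+D')$. If $k\sim n^\gamma$ with $\gamma_*<\gamma<1$, then $\hat r(x)\to r(x)$ almost surely.
\end{prop}

\noindent\textbf{Geometric case.} When the coefficients decay geometrically, the dimension drops out.

\begin{cor}\label{cor:geo}
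Under Assumptions 1 and 2, $\hat r$ is consistent for every sequence with design $\mu$ such that $\beta_m=O(e^{-cm})$ for some $c>0$, if and only if $k/\log(2+\psi^{-1}(w))\to\infty$.
\end{cor}
\textit{Proof.} Let $u=\psi^{-1}(w)$ and $b_j=\exp(-c2^j)$. With $t_j=uk2^jb_j$, convexity gives $\sum_jw/\psi(t_j/b_j)\le2/k$. Also $t_j\le C\exp(-c2^j/4)$ once $2^j\ge(4/c)\log(2+uk)$, so $\sum_j2^jg(t_j)\le C\log(2+uk)$. Theorem \ref{thm:main}(i) gives sufficiency. If $k=O(\log(2+u))$ along a subsequence, then $u\to\infty$ along it and we are in (P). Choose $j$ as in the case $D>1$ above. For a small enough fixed $c$ we have $b_ju\ge1$ for large $n$, so (\ref{eq:star}) holds. $\Box$

\medskip
In (P) with $\psi(t)=t^p$ the condition reads $k/\log n\to\infty$. This hypothesis, imposed in \cite{lian} for almost sure convergence, is therefore necessary here even for convergence in probability.

\medskip
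\noindent\textbf{Unrestricted designs.} Without a lower bound on the dimension, no rate of decay helps.

\begin{cor}\label{cor:none}
For every $\psi$, every sequence $k$ and every positive sequence $(\theta_m)$, there is a coin-tossing sequence with predictors in $[0,1]$ and $\beta_m\le\theta_m$ for all $m$, for which $\hat r$ is inconsistent in (R).
\end{cor}
\textit{Proof.} We may assume that $\theta_m$ is nonincreasing. Let $b_j=2^{-j-4}\theta_{2^{j+1}}$, so that $8\sum_{2^{j+1}>m}b_j\le\theta_m$. Choose $n_l\uparrow\infty$ with $k_{n_l}/n_l\le2^{-l-9}$, and $j_l$ with $2^{j_l}\in(n_l/8,n_l/4]$. Let $a_1=1/2$ and $a_{l+1}=\min\{a_l/3,\,b_{j_l}\psi^{-1}(1)/2\}$. Let $\mu$ be the law of $\sum_la_l\xi_l$ for independent fair bits $\xi_l$. It has no atoms, so Assumption 1 holds. On its support, $\varphi_y(b_{j_l}\psi^{-1}(1))\ge2^{-l}\ge64k_{n_l}2^{-j_l}$. This is (\ref{eq:star}) with $\pi_{j_l}=1$. $\Box$

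\section{Proofs}
For $u>0$ and large $n$, let $h_u=h_u(x)$ be the least radius with $\varphi_x(h_u)=uk/n$. By Assumption 1 it exists and tends to zero.

\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}(i).} Multiplying $b$ by $K\ge1$ multiplies $\Lambda_n$ by at most $K^D$, so we may assume $\beta_{2^j}\le b_j$ for large $j$. Choose $t_j=t_j(n)>0$ with
\begin{equation}\label{eq:t}
\delta_n:=\sum_{0\le j\le\log_2n}\left\{\frac{2^jg(t_j)}k+\frac w{\psi(t_j/b_j)}\right\}\le2\Lambda_n(b).
\end{equation}
Choose $M=2^a\to\infty$ with $M/k\to0$ and $\delta_nk/M\to0$. Then $t_a\to0$. In the rest of this proof and in Lemma \ref{lem:moment}, $j$ ranges over $a\le j\le\log_2n$. Define
\[G_i=\bigl\{\|Y_i-Y_i^{(M)}\|\le t_a,\ \ d(X_i,X_i^{(2^j)})\le t_j\text{ for all }j\bigr\},\]
where each of the variables $Y_i^{(M)}$ and $X_i^{(2^j)}$ is built with its own independent copies of the innovations. By (\ref{eq:orlicz}), $P(G_0^c)\le2\delta_n/w$ for large $n$.

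Let $\tau$ be a $1$-Lipschitz map from $\mathcal H$ to its unit ball. For a radius $h>0$ put $q=\varphi(h)$ and
\[S=\sum_{i=1}^n1\{X_i\in B(x,h)\}\,(1,\tau(Y_i))\in\mathbb R\oplus\mathcal H.\]
Lemma \ref{lem:moment} below gives
\begin{equation}\label{eq:moment}
E\|S-ES\|\le Cnq\,(t_a+\sqrt\varepsilon+\sqrt\Delta),
\end{equation}
where
\[\varepsilon=P\bigl(G_0^c\,|\,X_0\in B(x,h)\bigr),\qquad\Delta=\frac1{nq}\Bigl(M+\sum_j2^j[\varphi(h+t_j)-q]\Bigr).\]
We apply this with $h=h_1$ and $h=h_2$, in three steps.

\textit{Step 1: $\Delta\to0$.} Fix $\rho>0$. By Lemma \ref{lem:ball} below and (\ref{eq:t}),
\begin{equation}\label{eq:short}
\sum_{2^j\le\rho n}2^j\varphi(h+t_j)\le C(\rho nq+\delta_nk).
\end{equation}
If $2^j>\rho n$, then $g(t_j)\le\delta_nk/(\rho n)=o(q)$. By Assumption 2, $\varphi(h+t_j)-q=o(q)$ uniformly over these $j$, so their total contribution to $\Delta$ is $o(1)$. Hence $\limsup\Delta\le C\rho$, and $\rho$ is arbitrary.

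\textit{Step 2: $\varepsilon\to0$.} In (P) this follows from $\varepsilon\le P(G_0^c)/q\le2\delta_n$. In (R), by dominated convergence, it suffices to find within any subsequence a further one along which $\hat r(x)\to r(x)$ in probability for almost every $x$. Choose it so that $\sum\delta_n<\infty$. Let $F_N(z)$ be the sum of $P(G_0^c|X_0=z)$ over its terms $n\ge N$. Then $F_N\in L^1(\mu)$ and $F_N\downarrow0$ almost everywhere. By Assumption 1, $\limsup_n\varepsilon\le F_N(x)$ for every $N$ and almost every $x$. So $\varepsilon\to0$ almost everywhere along this subsequence, to which we now restrict.

\textit{Step 3: From balls to neighbors.} For an integer $L\ge1$, let $y^L$ be the projection of $y$ onto the ball of radius $L$ in $\mathcal H$, and take $\tau(y)=y^L/L$. Let $\mathcal B_u=\{i\le n:X_i\in B(x,h_u)\}$. By (\ref{eq:moment}), we have in probability $|\mathcal B_u|/k\to u$ for $u=1,2$, and
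\[\frac1k\sum_{i\in\mathcal B_1}Y_i^L-E\bigl(Y_0^L\,|\,X_0\in B(x,h_1)\bigr)\to0.\]
Let $\mathcal N$ be the index set of the $k$ nearest neighbors. One of $\mathcal N$ and $\mathcal B_1$ contains the other, so they differ in $o_P(k)$ indices. We may therefore replace $\mathcal B_1$ by $\mathcal N$ in the last display.

With probability tending to one $\mathcal N\subset\mathcal B_2$. On this event, removing the truncation changes the average by at most $k^{-1}\sum_{i\in\mathcal B_2}(\|Y_i\|-L)_+$. The mean of this quantity is $2R_L(h_2)$, where $R_L(h)=E((\|Y_0\|-L)_+|X_0\in B(x,h))$. Removing the truncation changes the conditional mean by at most $R_L(h_1)$. It remains to note that
\[\lim_{L\to\infty}\limsup_{h\to0}R_L(h)=0,\qquad\lim_{h\to0}E\bigl(Y_0\,|\,X_0\in B(x,h)\bigr)=r(x).\]
In (P) these follow from the conditions on the responses. In (R) they hold almost everywhere by Assumption 1, applied to $E((\|Y_0\|-L)_+|X_0=\cdot)$ and to $\|r(\cdot)-y\|$ for $y$ in a countable dense set. $\Box$

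\begin{lem}\label{lem:moment}
Inequality (\ref{eq:moment}) holds with an absolute constant, for any $M=2^a\le n$, any $t_j>0$ and any $h$ with $q>0$.
\end{lem}
\textit{Proof.} Let $I_i=1\{X_i\in B(x,h)\}$, $V_i=(1,\tau(Y_i^{(M)}))$, $v=E(I_0V_0)$ and $S'=\sum_{i\le n}I_i1_{G_i}V_i$. Then
\[\|v\|\le\sqrt2\,q,\qquad\|ES'-nv\|\le\sqrt2\,nq\varepsilon,\qquad E\|S-S'\|\le nq(t_a+\sqrt2\,\varepsilon).\]
The first coordinate ensures that $0\le\langle V_i,V_l\rangle\le2$. We may thus enlarge the indicators when bounding $E\|S'\|^2$.

Let $2^j\le m<2^{j+1}$ and $I_m'=1\{X_m^{(2^j)}\in B(x,h+t_j)\}$, so that $I_m1_{G_m}\le I_m'$. The pair $(X_m^{(2^j)},V_m)$ is independent of $(X_0,V_0)$ and has the same law, because $M\le2^j\le m$. Therefore
\[E\langle I_01_{G_0}V_0,I_m1_{G_m}V_m\rangle\le\langle v,E(I_m'V_m)\rangle\le\|v\|^2+2q[\varphi(h+t_j)-q].\]
For $0\le m<M$ the left side is at most $2q$. Summing over pairs of indices gives $E\|S'\|^2\le n^2\|v\|^2+4(nq)^2\Delta$. Hence
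\[E\|S'-nv\|^2=E\|S'\|^2-n^2\|v\|^2-2\langle ES'-nv,nv\rangle\le4(nq)^2(\Delta+\varepsilon).\]
The result follows from $E\|S-ES\|\le2E\|S-nv\|$ and $\varepsilon\le1$. $\Box$

\begin{lem}\label{lem:ball}
Under Assumptions 1 and 2, there is $C=C(x)$ such that $\varphi(h+t)\le C(\varphi(h)+g(t))$ for all $h,t\ge0$.
\end{lem}
\textit{Proof.} There are $c,h_*>0$ such that $\varphi(h'+t)\le2\varphi(h')$ whenever $0<h'\le h_*$ and $t^D\le c\varphi(h')$. Let $v=\min\{\varphi(h+t),\varphi(h_*)\}/3$, so that $\varphi(h+t)\le3v/\varphi(h_*)$. If $v\le\varphi(h)$ we are done. Otherwise $v=\varphi(h')$ for some $h'\in(h,h_*)$. Then $\varphi(h'+t)\ge3\varphi(h')$, which forces $v<t^D/c$. Since also $v\le1$, we get $v\le Cg(t)$. $\Box$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:build}.} Start from i.i.d.\ variables $Z_i^0\sim\mu$ and independent fair bits $Y_i$. We modify $Z^0$ in infinitely many stages, each aimed at one sample size. Steps 1 to 3 describe the stage for a large $n$ satisfying (\ref{eq:star}). Its input is a stationary sequence $(Z_i)$ with marginal $\mu$, independent of $(Y_i)$, such that $Z_i$ and $Z_l$ are independent when $|i-l|>\sqrt k$.

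\textit{Step 1: Cells and seeds.} Put $q_j=64k\pi_j2^{-j}$ and $s_j=b_j\psi^{-1}(w/\pi_j)$. By (\ref{eq:star}), $q_j\le1$. We keep only the levels in
\[\mathcal J=\{j:\sqrt k<2^j\le n/4,\ q_j\ge k/n\}.\]
The other levels contribute at most $2\sqrt k+k/2$ to $\sum_j2^jq_j=64k$. So
\[\sigma:=\sum_{j\in\mathcal J}2^jq_j\in[32k,64k].\]
Let $A=B(x,h_{1/8})$ in (P) and $A=Q$ in (R). In both cases $\mu(A)\le1/w$.

For $j\in\mathcal J$ choose a maximal set of centers in $Q$ with mutual distances greater than $2s_j$. It is countable. Give each center its ball of radius $s_j$, and give every other point to the first center within distance $2s_j$, if there is one. This defines disjoint Borel \emph{cells of level $j$}, of diameter at most $4s_j$ and mass at least $q_j$. They cover $A$. In (P) this is because $\varphi_x(s_j)\ge k/n$ forces $s_j>h_{1/8}$.

Let $\lambda=1/(128k)$. Independently at each time $s\in\mathbb Z$, create a \emph{seed} $\zeta_s\in A$ with the defective law $\lambda\mu|_A$. With the remaining probability there is no seed at time $s$. Take independent uniform variables $U_{i,m}$ on $[0,1]$. The \emph{lags of level $j$} are the integers $m\in[2^j,2^{j+1})$, and all of them are less than $n/2$. For such a lag, let $\mathcal E_{i,m}$ be the event that $\zeta_{i-m}$ exists, that it lies in the same level-$j$ cell $\mathcal C$ as $Z_i$, and that $U_{i,m}\le q_j/\mu(\mathcal C)$. Then
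\begin{equation}\label{eq:attract}
P(\mathcal E_{i,m}\,|\,\zeta_{i-m}=y)=q_j\quad(y\in A),\qquad P(\mathcal E_{i,m}\,|\,Z_i)\le\lambda q_j.
\end{equation}
Let $T_i$ be the least lag for which $\mathcal E_{i,m}$ occurs, and $T_i=\infty$ if there is none.

\textit{Step 2: A small move that preserves $\mu$.} Consider the measure
\[\Gamma(dz,dy)=P(Z_0\in dz,\ T_0<\infty,\ \zeta_{-T_0}\in dy).\]
Its marginals satisfy $\Gamma_1\le\mu$ and, by (\ref{eq:attract}), $\Gamma_2\le\lambda\sigma\mu\le\mu$. Take new independent fair bits $\xi_i$ and define the output $Z_i'$ as follows.
\begin{itemize}
\item If $\xi_i=1$, let $Z_i'=\zeta_{i-T_i}$ when $T_i<\infty$, and $Z_i'=Z_i$ otherwise.
\item If $\xi_i=0$ and $Z_i=y$, use new randomness attached to time $i$. With probability $(d\Gamma_2/d\mu)(y)$, draw $Z_i'$ from the conditional law of $z$ given $y$ under $\Gamma$. Otherwise let $Z_i'=Z_i$.
\end{itemize}
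The law of $Z_i'$ is $\mu-\Gamma_1+\Gamma_2$ in the first case and $\mu-\Gamma_2+\Gamma_1$ in the second. Thus $Z_i'\sim\mu$. Moreover, $d(Z_i,Z_i')$ has the same law in the two cases.

By (\ref{eq:attract}), $T_0$ is of level $j$ with probability at most $2^j\lambda\mu(A)q_j\le\pi_j/w$. On this event the distance to the seed is at most $4s_j$. By (\ref{eq:orlicz}), the $\psi$-norm of $4s_j$ times its indicator is at most $4b_j$. Hence
\begin{equation}\label{eq:move}
\|d(Z_0,Z_0')\|_\psi\le4\sum_{j\in\mathcal J}b_j,\qquad\|d(Z_0',Z_0^{[m]})\|_\psi\le4\sum_{j\in\mathcal J,\ 2^{j+1}>m}b_j.
\end{equation}
Here $Z_0^{[m]}$ equals $Z_0$ if $\xi_0=1$ and $T_0\ge m$, and equals $Z_0'$ otherwise. It is a function of $Z_0$ and of the variables of this stage at times $0,\ldots,-m+1$.

\textit{Step 3: A cluster forms near $x$.} For $1\le s\le n/2$, let $N_s$ be the number of $i$ with $T_i=i-s$ and $\xi_i=Y_i=1$. All these $i$ lie in $[1,n]$ and have $Z_i'=\zeta_s$.

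Condition on $\zeta_s=y\in A$. Given also $Z_{s+m}$ and $U_{s+m,m}$, the probability that $\mathcal E_{s+m,m'}$ occurs for some $m'\ne m$ is at most $\lambda\sigma\le1/2$. So $P(T_{s+m}=m\,|\,\zeta_s=y)\ge q_j/2$ for a lag $m$ of level $j$, and
\[E(N_s\,|\,\zeta_s=y)\ge\sigma/8\ge4k.\]
Also $N_s\le\sum_m1_{\mathcal E_{s+m,m}}$. Given $\zeta_s$, two of these indicators are independent when their lags differ by more than $\sqrt k$. Therefore
\[E(N_s^2\,|\,\zeta_s=y)\le\sigma^2+(2\sqrt k+1)\sigma\le2\sigma^2.\]
The Paley-Zygmund inequality gives $P(N_s\ge2k\,|\,\zeta_s=y)\ge2^{-9}$.

Suppose that $x$ satisfies
\begin{equation}\label{eq:dense}
\mu(A\cap B(x,h_{1/8}))\ge k/(16n).
\end{equation}
The number of seeds in $B(x,h_{1/8})$ at times $1\le s\le n/2$ is binomial with mean $\nu\in[2^{-13},1]$. Let $W$ count those among them with $N_s\ge2k$. Then $EW\ge2^{-9}\nu$ and $EW^2\le\nu+\nu^2\le2\nu$, so
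\begin{equation}\label{eq:cluster}
P(W>0)\ge(EW)^2/EW^2\ge2^{-32}.
\end{equation}

\textit{Step 4: Composition of the stages.} We choose sample sizes $n_1<n_2<\cdots$ satisfying (\ref{eq:star}), with $\sqrt{k_{n_{l+1}}}\ge n_l$. Let $Z^l$ be the output of the stage for $n_l$, applied to $Z^{l-1}$ with new randomness. Let $\alpha_i$ collect $Z_i^0$, $Y_i$ and the variables of all stages attached to time $i$. By induction, $Z_i^l$ is a fixed function of the $\alpha_s$ with $i-n_l/2<s\le i$, so it is a valid input for the next stage. The level sets $\mathcal J_l$ are disjoint, and each lies above the preceding one.

By (\ref{eq:move}), $\sum_l\|d(Z_i^{l-1},Z_i^l)\|_\psi<\infty$. Thus $Z_i^l$ converges almost surely to some $Z_i^\infty\sim\mu$. Define
\[X_i=Z_i^\infty\ \text{ if }Y_i=1,\qquad X_i=Z_i^0\ \text{ if }Y_i=0.\]
The $Y_i$ were not used to construct any $Z^l$, so this is a coin-tossing sequence with design $\mu$.

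Given $m$, let $l$ be the first stage that has a lag at least $m$. In the definition of $X_0$, replace $Z_0^\infty$ by the variable $Z_0^{[m]}$ of that stage. The result is a function of $\alpha_0,\ldots,\alpha_{-m+1}$. By (\ref{eq:move}), its distance from $X_0$ has $\psi$-norm at most $4\sum_{2^{j+1}>m}b_j$. Now (\ref{eq:couple}) gives the bound on $\beta_m$.

We finally impose two more requirements on the sample sizes. First, take $n_l$ large and then $\rho_l>0$ small, so that (\ref{eq:dense}) and $h_{1/4}(x)-h_{1/8}(x)\ge\rho_l$ hold at $n=n_l$ for all $x$ in a set $Q_l$. In (P) we take $Q_l=\{x\}$. In (R) we can achieve $\mu(Q_l)\ge\mu(Q)/2$, by Assumption 1 applied to $1_Q$. Second, (\ref{eq:move}) gives
\[\|d(Z_0^l,Z_0^\infty)\|_\psi\le4\sum_{j:\,4^j>k_{n_{l+1}}}b_j,\]
so we can take $n_{l+1}$ large enough that $P(d(Z_0^l,Z_0^\infty)>\rho_l)\le1/(ln_l)$.

Let $n=n_l$ and $x\in Q_l$. By (\ref{eq:cluster}), with probability at least $2^{-32}-1/l$ the ball $B(x,h_{1/4})$ contains at least $2k$ sample points with response $1$. The number of its sample points with response $0$ is binomial with mean $k/8$, and exceeds $k/4$ with probability at most $8/k$. Hence, with probability at least $2^{-32}-1/l-8/k$, all $k$ neighbors lie in this ball and $\hat r(x)\ge3/4$. Since $r\equiv1/2$, the estimate is inconsistent. $\Box$

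\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}(ii).} By Assumption 3 there are $c>0$ and a set $Q$ as in Proposition \ref{prop:build} with $\varphi_y\ge cg$ for $y\in Q$. Define $t_j$ and $p_j$ by
\[p_j=2^jg(t_j)/k=w/\psi(t_j/b_j).\]
Then $\Lambda_n\le2\sum_jp_j$. Split the levels into a low group, $2^j\le\sqrt{nk}$, and a high group, $\sqrt{nk}<2^j\le n$. There is $\eta\in(0,1)$ such that, for one of the two groups and infinitely many $n$, the sum $\bar p$ of the $p_j$ in that group is at least $\eta$.

For a fixed integer $s$ and a constant $K\ge1$, put $\pi_{j+s}=p_j/\bar p$ for $j$ in this group. Put $b_{j+s}'=Kb_j/\eta$ for all $j\ge\max(0,-s)$. All other entries are zero. By (\ref{eq:orlicz}), $b_{j+s}'\psi^{-1}(w/\pi_{j+s})\ge Kt_j$. So (\ref{eq:star}) holds for $b'$ provided that
\[cg(Kt_j)\ge64\cdot2^{-s}\min\{g(t_j)/\eta,\ k2^{-j}\}.\]
For the low group take $K=1$ and $s\ge0$ with $64\cdot2^{-s}\le c\eta$. For the high group, where $k2^{-j}\to0$ uniformly, take $s=-2$ and $K$ with $cK^D\ge256/\eta$. In both cases the inequality holds and $2^{j+s}\le n/4$ for large $n$. Proposition \ref{prop:build} applied to $b'$ completes the proof. $\Box$

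\medskip
\noindent\textit{Proof of Proposition \ref{prop:as}.} We may assume $\|Y_0\|\le1$ and take for $\tau$ the projection onto the unit ball. We have $\beta_{2^j}\le b_j:=C2^{-j}$ and $g(t)\le t^{D'}$. Balancing the two terms in the infimum shows that each summand of $\Lambda_n(b)$ is at most
\[2\bigl\{(2^j/k)^p(wb_j^p)^{D'}\bigr\}^{1/(p+D')}\le Cn^{\gamma_*-\gamma}.\]
So $\delta_n=O(n^{-3\eta})$ in (\ref{eq:t}), where $\eta=(\gamma-\gamma_*)/4$. Take $M\asymp kn^{-\eta}$, which gives $g(t_a)=O(n^{-2\eta})$.

For $2^j>n^{1-\eta}$ we have $t_j\le\theta$, where $\theta^D=Cn^{-2\eta}k/n$. Let $N=\lfloor n^{\eta/D}\rfloor$. Then $(N\theta)^D=o(k/n)$, so $\varphi(h_1+N\theta)\sim k/n$ by Assumption 2. Among the radii $h_1+i\theta$, $0\le i<N$, there is therefore an $h$ with
\[\varphi(h)\sim k/n,\qquad\varphi(h+\theta)-\varphi(h)\le k/(nN).\]
For this $h$, (\ref{eq:short}) with $\rho=n^{-\eta}$ yields $\Delta=O(n^{-\eta}+1/N)$. Also $\varepsilon=O(n^{-3\eta})$. By Lemma \ref{lem:moment}, $E\|S-ES\|=O(kn^{-\eta'})$ for some $\eta'>0$. The same bound holds, with the same $h$, if the sum $S$ is stopped at any $n'\in[n/2,n]$.

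Let $n_l=l^K$ with an integer $K>1/\eta'$, and apply these bounds with $n=n_{l+1}$ and $n'=n_l$. After division by $k$ they are summable in $l$. So almost surely the chosen ball contains $(1+o(1))k_{n_{l+1}}$ points at both sample sizes, and the average of their responses tends to $r(x)$. For $n_l\le n\le n_{l+1}$ we have $k_n\sim k_{n_{l+1}}$. The index set of the ball at size $n$ differs from that at size $n_l$ in $o(k_n)$ elements. By nesting, it also differs from the set of $k_n$ nearest neighbors in $o(k_n)$ elements. The responses are bounded, so $\hat r(x)\to r(x)$ almost surely. $\Box$

\end{document}
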